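# A Short Proof of Logarithmic Regret for Tsallis-INF with Multiple Optimal Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito (2021) proved that the Tsallis-INF algorithm has logarithmic regret in stochastic multi-armed bandits, and more generally under a self-bounding constraint, even when several arms are optimal. This paper gives a short, self-contained proof of that theorem for the same algorithm and under the same assumptions. The proof applies Taylor's theorem to a single function: the potential of the algorithm restricted to the optimal arms minus its unrestricted potential. In the second derivative of this function, the contribution of the optimal arms cancels because $ab/(a+b)$ is nondecreasing in $a$ and $b$. The argument uses no Bregman divergences and treats all rounds alike. It also removes the additive term $K$, the number of arms, from the original bound.

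**Keywords:** multi-armed bandit, Tsallis-INF, best-of-both-worlds, multiple optimal arms, potential function

## 1. Introduction

In the multi-armed bandit (MAB) problem, a player selects an arm $i^t\in[K]=\{1,\dots,K\}$ in each round $t\in[T]$ and sees only the entry $\ell^t_{i^t}$ of a loss vector $\ell^t\in[0,1]^K$. Performance is measured by the regret

$$
R^T_{i}=\mathbf E\left[\sum_{t=1}^T\left(\ell^t_{i^t}-\ell^t_{i}\right)\right],\qquad R^T=\max_{i\in[K]}R^T_{i}. \tag{1}
$$

We write $i^*$ for an arm attaining this maximum.

The Tsallis-INF algorithm (Zimmert and Seldin, 2021) has regret $O(\sqrt{KT})$ against adversarial losses and regret logarithmic in $T$ against stochastic losses, without being told which it faces. The first proof of the logarithmic bound required a unique optimal arm. The obstacle is that the standard analysis charges about $\sqrt{p^t_i/t}$ to arm $i$ in round $t$, where $p_i^t$ is the probability of selecting it. Shifting the losses removes the charge for one arm, but the charges for the other optimal arms can add up to order $\sqrt T$.

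Ito (2021) removed the uniqueness assumption by comparing the algorithm with a copy restricted to the optimal arms. His proof compares the finite updates of the two copies through skewed Bregman divergences, and it consists of a proposition and eleven lemmas. It constructs two kinds of auxiliary points, bounds a Lagrange multiplier from both sides, proves multiplicative stability estimates, and handles the first $4K$ rounds separately.

### 1.1. Contributions of this work

We show that these steps can be avoided by comparing the *derivatives* of the two copies at a common point. The result concerns the following regime.

**Definition 1 (Self-bounding constraint (Zimmert and Seldin, 2021))** Let $\Delta\in[0,1]^K$ and $C\ge0$. The $(\Delta,C,T)$ self-bounding constraint is the inequality

$$
R^T_{i^*}\ \ge\ \sum_{i\in[K]}\Delta_i\sum_{t=1}^T\mathrm{Prob}[i^t=i]-C. \tag{2}
$$

**Theorem 2** *Partition $[K]$ into nonempty sets $U$ and $V$, and run Tsallis-INF with importance-weighted estimators, as defined in (5). Assume that (2) holds with $\Delta_i>0$ for every $i\in V$, and that $D\ge0$ satisfies*

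$$
\mathbf E\left[\sum_{t=1}^T\max_{i\in U}\mathbf E^t\left[\ell^t_i-\ell^t_{i^*}\right]\right]\le D, \tag{3}
$$

*where $\mathbf E^t$ is the expectation given the first $t-1$ rounds. Then*

$$
R^T_{i^*}\le 17\,G+6\sqrt{CG}+2D,\qquad\text{where}\quad G=(1+\log T)\sum_{i\in V}\frac1{\Delta_i}. \tag{4}
$$

This implies Theorem 2 of Ito (2021), which under the same assumptions gives

$$
R_{i^*}^T=O\left(\sum_{i\in V}\frac{\log T}{\Delta_i}+\sqrt{C\sum_{i\in V}\frac{\log T}{\Delta_i}}+D+K\right).
$$

(The case $T=1$ is trivial.) For i.i.d. losses, take $U$ to be the set of optimal arms and $\Delta_i$ to be the suboptimality gaps. Then (2) and (3) hold with $C=D=0$.

**Remark 3** We need (2) only for Tsallis-INF itself. The proof also applies to any arm $i^*$ satisfying (2) and (3), whether or not it attains the maximum in (1).

Sections 3 and 4 contain the whole proof, which relies on no result beyond elementary calculus and probability. Its main step is a bound on the second derivative of a potential by a product of three factors (Lemma 5). During an update, two of the factors can only decrease and the third grows by at most $|V|/t$. Taylor's theorem then gives the one-round inequality (Lemma 6).

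Ito's paper has a second, independent theorem, a hybrid regret bound for a log-barrier algorithm. For completeness, Appendix A proves it without skewed Bregman divergences as well. That appendix condenses Ito's argument, and we claim no new idea for it.

### 1.2. Related work

The closest work is Ito (2021), from which we take the restricted copy $q^t$ and the plan of cancelling the optimal arms through $q^t_i\ge p^t_i$ for $i\in U$. Along the trajectory, our potential equals the Bregman divergence between $q^t$ and $p^t$ that is telescoped in his Proposition 8. A ratio of the same form as the one in (12) below appears in his Lemma 10. Our contribution is the way in which the increments of this potential are bounded.

Jin, Liu and Luo (2023) extend Ito's method to other regularizers and to arm-dependent learning rates. They split the regret into three parts, prove a monotonicity property of Bregman divergences, and add a log-barrier to the algorithm to obtain multiplicative stability. Their stated MAB bounds contain an extra term $|U|\log T/\min_{i\in V}\Delta_i$. These two analyses are the only earlier ones we know that cover Tsallis-INF, or a variant of it, with multiple optimal arms. The simplified proof of Lee and Orabona (2025) assumes a unique optimal arm, as do the recent stochastic results of Zhang (2026) and Riou and Honda (2026).

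Several of our tools are standard. Implicit normalization goes back to Audibert and Bubeck (2009). Abernethy, Lee and Tewari (2015) analyze bandit algorithms through the diagonal of the Hessian of a potential, using the fact that each update changes one coordinate. We apply their approach to a difference of two potentials. The final step of our proof is the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021).

## 2. Problem Setting

In round $t$, the environment chooses $\ell^t$, possibly at random, on the basis of the history $h^t=\{(\ell^s,i^s)\}_{s<t}$. Given $h^t$, the player draws $i^t$ from a distribution $p^t$, independently of $\ell^t$. We write $\mathbf E^t[\cdot]=\mathbf E[\cdot\mid h^t]$.

Let $\mathcal P_S$ be the set of probability vectors in $\mathbb R^K$ supported on $S\subseteq[K]$, and let $\chi_i$ be the $i$-th unit vector. Tsallis-INF with importance-weighted estimators is defined by

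$$
p^t=\operatorname*{arg\,min}_{p\in\mathcal P_{[K]}}\left\{\langle L^t,p\rangle-2\sqrt t\sum_{i=1}^K\sqrt{p_i}\right\},\qquad 
L^t=\sum_{s<t}\hat\ell^s,\qquad 
\hat\ell^t=\frac{\ell^t_{i^t}}{p^t_{i^t}}\chi_{i^t}. \tag{5}
$$

The estimator is unbiased: $\mathbf E^t[\hat\ell^t]=\mathbf E^t[\ell^t]$. Section 3 shows that each $p_i^t$ is a positive continuous function of $L^t$. By induction, $L^t$ is bounded for each fixed $t$, so all expectations below are finite.

## 3. Potentials for Follow the Regularized Leader

This section is deterministic. For nonempty $S\subseteq[K]$, $L\in\mathbb R^K$ and real $\tau>0$, define

$$
\Phi_S(L,\tau)=\min_{p\in\mathcal P_S}\left\{\langle L,p\rangle-2\sqrt\tau\sum_{i\in S}\sqrt{p_i}\right\},
\qquad W=\Phi_U-\Phi_{[K]}. \tag{6}
$$

Since $\mathcal P_U\subseteq\mathcal P_{[K]}$, we have $W\ge0$. We write $\partial_j$ for $\partial/\partial L_j$.

On the interval $\lambda<\min_{i\in S}L_i$, the function $\tau\sum_{i\in S}(L_i-\lambda)^{-2}$ has positive derivative and range $(0,\infty)$. It therefore equals $1$ at a unique point $\lambda_S$, which depends smoothly on $(L,\tau)$. The probabilities $p_i=\tau(L_i-\lambda_S)^{-2}$ satisfy the Lagrange conditions $L_i-\sqrt{\tau/p_i}=\lambda_S$, so they solve the strictly convex problem in (6). Substituting them gives

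$$
\Phi_S=\lambda_S-\tau\sum_{i\in S}\frac1{L_i-\lambda_S}. \tag{7}
$$

From now on, $p$ and $q$ denote the minimizers for $S=[K]$ and $S=U$, viewed as functions of $(L,\tau)$:

$$
p_i=\tau x_i^2,\quad x_i=\frac1{L_i-\lambda_{[K]}}\quad(i\in[K]),\qquad\quad
q_i=\tau y_i^2,\quad y_i=\frac1{L_i-\lambda_U}\quad(i\in U),
$$

with $q_i=0$ for $i\in V$. The right-hand side of (7) has zero derivative with respect to $\lambda_S$, so we may hold $\lambda_S$ fixed when differentiating it. This gives

$$
\partial_jW=q_j-p_j,\qquad \partial_\tau W=\sum_{i\in[K]}x_i-\sum_{i\in U}y_i. \tag{8}
$$

Finally, put

$$
A_S=\sum_{i\in S}x_i^3,\qquad A=A_{[K]},\qquad X=\sum_{i\in V}x_i,\qquad
w_j=\begin{cases}x_j^3/A_U& (j\in U),\\ x_j/X& (j\in V).\end{cases}
$$

The weights $w_j$ sum to one over each of $U$ and $V$, and $x_i^2x_j\le\max_k x_k^3$. Hence

$$
\sum_{j\in[K]}w_j=2,\qquad\quad x_i^2x_j\le A\quad\text{for all } i,j\in[K]. \tag{9}
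$$

**Lemma 4** *(a) We have $y_i\ge x_i$ for $i\in U$, and every $x_i$ is decreasing in $\tau$.*

*(b) For all $i,j\in[K]$,*

$$
\partial_jx_i=x_i^2\left(\frac{x_j^3}{A}-\mathbf 1[i=j]\right). \tag{10}
$$

*In particular, $\partial_jx_j\le0$, and $0\le\partial_jx_i\le x_j^2$ for $i\ne j$.*

**Proof** (a) In the equation $\sum_{i\in S}(L_i-\lambda_S)^{-2}=1/\tau$, removing terms raises the root $\lambda_S$, and increasing $\tau$ lowers it.

(b) We have $\partial_jx_i=x_i^2(\partial_j\lambda_{[K]}-\mathbf 1[i=j])$. Differentiating $\sum_ix_i^2=1/\tau$ gives $\sum_ix_i\,\partial_jx_i=0$, that is, $\partial_j\lambda_{[K]}=x_j^3/A$. This proves (10), and the inequalities follow from (9). ■

The next lemma contains the cancellation of the arms in $U$.

**Lemma 5** *At every $(L,\tau)$, we have $\partial_\tau W\le X$ and $\partial_j^2W\le2p_jw_jX$ for all $j\in[K]$.*

**Proof** The first inequality follows from (8) and Lemma 4(a).

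For the second, let $f(a,b)=ab/(a+b)$, which is nondecreasing in each of $a>0$ and $b\ge0$. By (10),

$$
-\partial_jp_j=2\tau\left(x_j^3-\frac{x_j^6}{A}\right)=2\tau f\Big(x_j^3,\sum_{i\ne j}x_i^3\Big). \tag{11}
$$

If $j\in V$, then $q_j$ is identically zero, so $\partial_j^2W=-\partial_jp_j\le2\tau x_j^3=2p_jw_jX$.

If $j\in U$, we apply (11) to the arm set $U$ in place of $[K]$ and use $y_i\ge x_i$:

$$
-\partial_jq_j=2\tau f\Big(y_j^3,\sum_{i\in U\setminus\{j\}}y_i^3\Big)
\ \ge\ 2\tau f\Big(x_j^3,\sum_{i\in U\setminus\{j\}}x_i^3\Big)=2\tau\left(x_j^3-\frac{x_j^6}{A_U}\right).
$$

Subtracting this from (11) and using (9), we obtain

$$
\partial_j^2W\le2\tau x_j^6\,\frac{A_V}{A_UA}
=2p_jw_j\sum_{i\in V}x_i\cdot\frac{x_i^2x_j}{A}\le2p_jw_jX. \tag{12}
$$

■

## 4. Analysis of Tsallis-INF

We now follow $W$ along the trajectory of the algorithm. A superscript $t$ on $W$, $X$, $w$, $p$ or $q$ means evaluation at $(L^t,t)$, which agrees with the definition of $p^t$ in (5). These quantities are determined by $h^t$, and so is

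$$
B^t:=X^t+\frac{|V|}{t}=\sum_{i\in V}\left(\sqrt{\frac{p_i^t}{t}}+\frac1t\right).
$$

**Lemma 6** *In every round $t\ge1$,*

$$
\langle\hat\ell^t,p^t-q^t\rangle\le W^t-W^{t+1}+\left(1+\frac{w^t_{i^t}}{p^t_{i^t}}\right)B^t. \tag{13}
$$

**Proof** Let $j=i^t$ and $\sigma=\ell^t_j/p^t_j\in[0,1/p_j^t]$, so that $L^{t+1}=L^t+\sigma\chi_j$.

First increase $L_j$ by $\sigma$, keeping $\tau=t$. By Lemma 4(b), $x_j$ decreases along this segment and every other $x_i$ increases. From the definitions of $p_j$ and $w_j$, it follows that $p_j\le p_j^t$ and $w_j\le w_j^t$ throughout. Lemma 4(b) also gives $\partial_jx_i\le x_j^2=p_j/t\le p_j^t/t$ for every $i$. Each $x_i$ therefore grows by at most $\sigma p_j^t/t\le1/t$, so $X\le B^t$ throughout.

By Lemma 5, we thus have $\partial_j^2W\le2p_j^tw_j^tB^t$ on the whole segment. Taylor's theorem and (8) give

$$
W(L^{t+1},t)-W^t\le\sigma(q_j^t-p_j^t)+\sigma^2p_j^tw_j^tB^t\le\langle\hat\ell^t,q^t-p^t\rangle+\frac{w_j^t}{p_j^t}B^t .
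$$

Next increase $\tau$ from $t$ to $t+1$, keeping $L=L^{t+1}$. By Lemma 4(a), the bound $X\le B^t$ persists. Lemma 5 then gives $W^{t+1}-W(L^{t+1},t)\le B^t$. Adding the two inequalities proves (13). ■

**Proof of Theorem 2** Write $R=R^T_{i^*}$. We may assume $R\ge0$. Since $\hat\ell^t$ is unbiased and $q^t\in\mathcal P_U$,

$$
\mathbf E^t\langle\hat\ell^t,p^t\rangle=\mathbf E^t[\ell^t_{i^t}],\qquad 
\mathbf E^t\langle\hat\ell^t,q^t\rangle\le\max_{i\in U}\mathbf E^t[\ell^t_i].
$$

Assumption (3) therefore gives $R\le D+\sum_{t=1}^T\mathbf E\langle\hat\ell^t,p^t-q^t\rangle$.

We bound this sum with (13). By (9), $\mathbf E^t[w^t_{i^t}/p^t_{i^t}]=\sum_jw_j^t=2$. Also $W^{T+1}\ge0$ and $W^1=2\sqrt K-2\sqrt{|U|}\le|V|$. Hence

$$
R\le D+|V|+3\sum_{t=1}^T\mathbf E[B^t]
\le D+4|V|(1+\log T)+3\,\mathbf E\left[\sum_{t=1}^T\sum_{i\in V}\sqrt{\frac{p_i^t}{t}}\right]. \tag{14}
$$

As $\Delta_i\le1$, we have $|V|(1+\log T)\le G$. By the Cauchy–Schwarz inequality and (2), the last expectation in (14) is at most

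$$
\left(\sum_{t=1}^T\sum_{i\in V}\frac1{t\Delta_i}\right)^{1/2}\left(\sum_{t=1}^T\sum_{i\in V}\Delta_i\,\mathbf E[p_i^t]\right)^{1/2}\le\sqrt{G(R+C)}.
$$

Consequently,

$$
R\le D+4G+3\sqrt{GR}+3\sqrt{CG}\le D+\frac{17}{2}G+\frac R2+3\sqrt{CG},
$$

which rearranges to (4). ■

## 5. Conclusion

The regret bound for Tsallis-INF with multiple optimal arms follows from one pointwise comparison of second derivatives and one application of Taylor's theorem. The resulting bound has no term that depends on the number of optimal arms. The proof uses the fact that an importance-weighted estimate is nonnegative and has at most one nonzero coordinate. Extending it to the reduced-variance estimators of Zimmert and Seldin (2021), which lack this property and are not covered by Ito's theorem either, is left for future work.

## Appendix A. The Hybrid Bound for the Log-Barrier Algorithm

This appendix is independent of the proof of Theorem 2, and the symbols $p^t$, $\hat\ell^t$ and $L^t$ now refer to Algorithm 1 of Ito (2021). For $T\ge2$, that algorithm starts from $\gamma_i^1=2$ and $m_i^1=1/2$. It draws $i^t$ from the distribution $p^t$ minimizing $\langle L^t+m^t,p\rangle+\psi^t(p)$, where $\psi^t(p)=-\sum_i\gamma_i^t\log p_i$ and $L^t=\sum_{s<t}\hat\ell^s$. With $\delta^t=\ell^t_{i^t}-m^t_{i^t}$ and $z^t=\delta^t(\chi_{i^t}-p^t)$, the updates are

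$$
\hat\ell^t=m^t+\frac{\delta^t}{p^t_{i^t}}\chi_{i^t},\qquad
\gamma_i^{t+1}=\gamma_i^t+\frac{(z_i^t)^2}{2\gamma_i^t\log T},\qquad
m^{t+1}=m^t+\frac{\delta^t}{4}\chi_{i^t}.
$$

Here $\hat\ell^t$ is unbiased, $m^t\in[0,1]^K$, and $|z_i^t|\le|\delta^t|\le1$.

**Theorem 7 (Ito, 2021, Theorem 3)** *Let $N_i=\sum_{t=1}^T\mathrm{Prob}[i^t=i]$. For every arm $k$ and every sequence $u^t\in[0,1]^K$, which may depend on the losses and actions,*

$$
R^T=O\left(\sqrt{\log T}\cdot\min\Big\{\sum_{i\ne k}\sqrt{N_i},\ \sqrt{K\,\mathbf E[Q]}\Big\}+K\log T\right),
$$

*where $Q=\sum_{t=1}^T(\ell^t_{i^t}-u^t_{i^t})^2+\sum_{t=1}^{T-1}\|u^{t+1}-u^t\|_1$.*

**Proof** We may assume $T\ge K$, since $R^T\le T$. Let $M^t=\min_{p\in\mathcal P_{[K]}}\{\langle L^t,p\rangle+\psi^t(p)\}$. Fix $t$, let $r$ attain $M^{t+1}$, and put $\rho_i=r_i/p_i^t$. The Lagrange conditions for $p^t$ show that $L_i^{t+1}-(\gamma_i^t+z_i^t)/p_i^t$ does not depend on $i$. Since $\psi^{t+1}\ge\psi^t$,

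$$
\begin{aligned}
\langle\hat\ell^t,p^t\rangle+M^t-M^{t+1}
&\le\langle L^{t+1},p^t-r\rangle+\psi^t(p^t)-\psi^t(r)\\
&=\sum_i\left[(\gamma_i^t+z_i^t)(1-\rho_i)+\gamma_i^t\log\rho_i\right]\\
&\le\sum_i\left[z_i^t-\gamma_i^t\log\left(1+\frac{z_i^t}{\gamma_i^t}\right)\right]
\le2\log T\sum_i(\gamma_i^{t+1}-\gamma_i^t).
\end{aligned}
$$

The last line maximizes over each $\rho_i>0$ and then uses $v-\log(1+v)\le v^2$ for $|v|\le1/2$.

Sum over $t$, use $M^1\ge0$, and bound $M^{T+1}$ by the value of its objective at $(1-K/T)\chi_{i^*}+\mathbf 1/T$. Taking expectations gives $R^T\le K+3\log T\sum_i\mathbf E[\gamma_i^{T+1}]$.

The increment $d=\gamma_i^{t+1}-\gamma_i^t$ lies in $[0,4]$, so

$$
(\gamma_i^{t+1}-2)^2-(\gamma_i^t-2)^2=d(2\gamma_i^t-4+d)\le2\gamma_i^td=\frac{(z_i^t)^2}{\log T}.
$$

Summing this over $t$ and applying Jensen's inequality, we obtain

$$
R^T\le K+6K\log T+3\sqrt{\log T}\sum_i\sqrt{Z_i},\qquad Z_i=\mathbf E\sum_{t=1}^T(z_i^t)^2. \tag{15}
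$$

For the first bound, $\mathbf E^t[(z_i^t)^2]\le p_i^t(1-p_i^t)$ implies $Z_i\le N_i$ and $Z_k\le\sum_{i\ne k}N_i$. Hence $\sum_i\sqrt{Z_i}\le2\sum_{i\ne k}\sqrt{N_i}$.

For the second bound, $\|z^t\|_2^2\le2(\delta^t)^2$ implies $\sum_i\sqrt{Z_i}\le\big(2K\,\mathbf E\sum_t(\delta^t)^2\big)^{1/2}$. The update of $m^t$ gives

$$
\|m^{t+1}-u^t\|_2^2-\|m^t-u^t\|_2^2=\tfrac12\delta^t(\ell^t_{i^t}-u^t_{i^t})-\tfrac7{16}(\delta^t)^2\le\tfrac14(\ell^t_{i^t}-u^t_{i^t})^2-\tfrac3{16}(\delta^t)^2 .
$$

Replacing $u^t$ by $u^{t+1}$ changes $\|m^{t+1}-u^t\|_2^2$ by at most $2\|u^{t+1}-u^t\|_1$, and $\|m^1-u^1\|_2^2\le K/4$. Telescoping yields $\frac3{16}\sum_t(\delta^t)^2\le K/4+2Q$. Substituting each of the two bounds on $\sum_i\sqrt{Z_i}$ into (15) proves the theorem. ■
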